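# On the Complexity of Constrained Optimization with Few Evaluations of the Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the minimization of $f$ subject to $h(x)=0$ on a compact polytope, where $f$ and $h$ have Lipschitz first derivatives. The inexact restoration method of Bueno and Martínez satisfies the approximate gradient projection (AGP) stopping test, or detects a restoration failure, after $O(\epsilon_{feas}^{-1}+\epsilon_{opt}^{-2})$ evaluations of each of $f$, $\nabla f$, $h$, and $\nabla h$. We determine how many of the function values are needed when a bound on the problem constants and on the diameter of the polytope is known. If $\epsilon_{feas}\ge\epsilon_{opt}$, the same outcome is reached with one evaluation of $h$, no evaluation of $f$, and $O(\epsilon_{opt}^{-2})$ evaluations of derivatives. More generally, if $h$ may be evaluated $K$ times, the optimal dimension-free bound on the total number of evaluations of a deterministic algorithm is

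$$\Theta\left(\epsilon_{opt}^{-2}+\frac{1}{(1+K\epsilon_{opt})\,\epsilon_{opt}\max\{\epsilon_{feas},\epsilon_{opt}^2\}}+\epsilon_{feas}^{-1/(2^K-1)}+\log\log\frac1{\epsilon_{feas}}\right),$$

provided that $\epsilon_{feas}$ is not doubly exponentially small in $1/\epsilon_{opt}$. For the weaker approximate KKT test the second term disappears. No constraint qualification is assumed.

**Key words.** complexity, constrained optimization, first-order methods, restoration, constraint evaluations, lower bounds

**AMS subject classifications.** 68Q25, 90C30, 90C60

## 1. Introduction

Inexact restoration (IR) methods [12] treat feasibility and optimality in separate phases. Bueno and Martínez [5] analyzed a first-order IR method for minimizing $f(x)$ subject to $h(x)=0$ and $x\in\Omega$. Their main result [5, Theorem 3.9] bounds four quantities, the numbers of evaluations of $f$, $\nabla f$, $h$, and $\nabla h$, each by $O(\epsilon_{feas}^{-1}+\epsilon_{opt}^{-2})$. Here $\epsilon_{feas}$ is the tolerance for $\|h\|$ and $\epsilon_{opt}$ is the tolerance for the AGP residual of [13]. The method may also stop with a restoration failure, at a point that is nearly stationary for the infeasibility.

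Bounds of order $\epsilon^{-2}$ are known, under various regularity conditions, for exact penalty methods [7, 17] and for a feasible-direction method with infeasible starts [11]. The method of Bellavia, Gratton, Morini, and Toint [1] attains this order without evaluating $f$. The exponent 2 is optimal among dimension-free bounds [6]. Smaller exponents are known under higher smoothness [2] and, on a cube, with constants that depend on the dimension [4, 10].

The methods for nonlinear constraints cited above use the value of $h$ at every iteration. Values of $h$, unlike those of $f$, cannot be dropped altogether, because adding a constant to $h$ changes the feasible set and leaves all derivatives unchanged. It is natural to ask how many are needed. The question matters when a value costs more than a derivative, as may happen for a free energy or the logarithm of a normalizing constant. Values and derivatives are separated in [8, 16] for unconstrained problems. We are not aware of such an analysis for nonlinear constraints.

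This paper answers the question for deterministic algorithms. We keep the smoothness assumptions of [5] and its notion of restoration failure. Our algorithm never evaluates $f$, and it evaluates $\nabla f$ only $O(\epsilon_{opt}^{-2})$ times. The main consequences are as follows.

1. If $\epsilon_{feas}\ge\epsilon_{opt}$, the AGP test needs **one** evaluation of $h$ and $O(\epsilon_{opt}^{-2})$ evaluations of $\nabla h$.
2. For the approximate KKT test and arbitrary tolerances, $K$ evaluations of $h$ and $O(\epsilon_{opt}^{-2}+\epsilon_{feas}^{-1/(2^K-1)}+K)$ evaluations of $\nabla h$ suffice. One value of $h$ thus gives the derivative bound of [5], two values replace $\epsilon_{feas}^{-1}$ by $\epsilon_{feas}^{-1/3}$, and three replace it by $\epsilon_{feas}^{-1/7}$. If the active constraint gradients are linearly independent at feasible points, this extends to the AGP test, for small tolerances and with a problem-dependent constant.
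3. Without a constraint qualification, the AGP test costs the additional term displayed in the abstract.
4. Every term in the abstract's formula is necessary for deterministic algorithms with dimension-free guarantees (Theorem 4.5).

Our setting differs from [5] in three respects. The constants depend on the diameter of $\Omega$. The convex subproblems are solved exactly; as in [5], their cost is not counted. Finally, the algorithm receives the tolerances and a bound on the problem constants. Section 3 shows how this last requirement can be relaxed.

Several ingredients are borrowed. The optimization step is the regularized exact penalty step of [7]. The restoration step is of Gauss–Newton type, and the $\log\log$ term reflects its classical quadratic convergence. Zero-finding with one function value and several derivative values per iteration was studied by Brent [3]. Recursive estimates with periodic refreshing are familiar from variance reduction [9]. The lower bounds use resisting oracles [14], chains of hidden directions [6], and fooling functions for quadrature [15]. Our contribution is the sharp dependence on $K$, including the difference between the two stopping tests.

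Section 2 describes the algorithm and analyzes its restoration procedure. Section 3 contains the upper bounds, section 4 the lower bounds, and section 5 some open questions.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. For a closed convex set $C$, $P_C$ is the projection onto $C$ and $N_C(x)$ is the normal cone at $x$. The Jacobian of $h$ is $J(x)=\nabla h(x)^T$, and $t_+=\max\{t,0\}$.

## 2. Algorithm with estimated constraint values

We study the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad x\in\Omega,\tag{2.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ are continuously differentiable and $\Omega$ is a nonempty compact convex polytope. Let $L\ge1$ be such that, for all $x,z\in\Omega$,

$$\begin{gathered}\max\{|f(x)|,\ \|h(x)\|,\ \|\nabla f(x)\|,\ \|\nabla h(x)\|,\ \|x-z\|\}\le L,\\ \max\{\|\nabla f(x)-\nabla f(z)\|,\ \|\nabla h(x)-\nabla h(z)\|\}\le L\|x-z\|.\end{gathered}\tag{2.2}$$

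Fix $\kappa\in(0,1/3]$ and let $\epsilon_{feas},\epsilon_{opt}\in(0,1/4]$. For $y\in\Omega$ put $D(y)=\{x\in\Omega: J(y)(x-y)=0\}$. The *AGP test* is

$$\|P_{D(y)}(y-\nabla f(y))-y\|\le\epsilon_{opt},\tag{2.3}$$

and the *KKT test* is

$$\|P_\Omega(y-\nabla f(y)-\nabla h(y)\lambda)-y\|\le\epsilon_{opt}\quad\text{for some }\lambda\in\mathbb R^m.\tag{2.4}$$

The first implies the second, with $\lambda$ a multiplier of the projection problem in (2.3). Restoration failure is described by

$$\|P_\Omega(y-\nabla h(y)h(y))-y\|\le\kappa\|h(y)\|.\tag{2.5}$$

This is inequality (2.29) of [5] with $\kappa=r_{feas}/r$. A smaller $\kappa$ makes it more demanding.

We call $y\in\Omega$ *AGP-acceptable* if either $\|h(y)\|\le\epsilon_{feas}$ and (2.3) holds, or $\|h(y)\|>\epsilon_{feas}$ and (2.5) holds. *KKT-acceptable* points are defined in the same way with (2.4) in place of (2.3).

The constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $L$ and $\kappa$. We use

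$$\rho=4L/\kappa\ge12,\qquad \mu=3\rho L\ge36,$$

and, for integers $K\ge1$ and $E\ge0$,

$$B_K=\epsilon_{feas}^{-1/(2^K-1)},\qquad R_E=\frac1{(1+E\epsilon_{opt})\,\epsilon_{opt}\max\{\epsilon_{feas},\epsilon_{opt}^2\}},\qquad K_*=\left\lceil\log_2\left(1+\log_2\epsilon_{feas}^{-1}\right)\right\rceil.$$

Note that $B_{K_*}\le2$.

Increments of $h$ will be estimated by quadrature. For distinct $x,z\in\Omega$ and a mesh size $\omega>0$, let $N=\lceil\|z-x\|/\omega\rceil$ and

$$Q_\omega(x,z)=\frac1N\sum_{i=0}^{N-1}J\Big(x+\frac iN(z-x)\Big)(z-x),\qquad Q_\omega(x,x)=0.$$

This costs at most $1+\|z-x\|/\omega$ evaluations of $\nabla h$. By (2.2),

$$\|h(z)-h(x)-Q_\omega(x,z)\|\le\tfrac L2\,\omega\|z-x\|,\tag{2.6}$$

$$\|Q_\omega(x,z)-J(x)(z-x)\|\le\tfrac L2\|z-x\|^2.\tag{2.7}$$

The algorithm has one optimization phase, followed by a few restorations. It carries an estimate $v^k$ of $h(x^k)$.

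**Algorithm 2.1. Main algorithm.**

The input is $x^0\in\Omega$, integers $K\ge1$ and $E\ge0$, and $\alpha\in\{1,2\}$. Use $\alpha=1$ for the KKT test and $\alpha=2$ for the AGP test.

*Step 0. Initialization.* Evaluate $v^0=h(x^0)$, set $k=0$, and define

$$\xi=\mu^{-3}\epsilon_{opt},\qquad\delta_0=\max\{\epsilon_{feas},\mu^{-3}\epsilon_{opt}^\alpha\},\qquad\Lambda=3\mu/\xi,$$

$$\ell=\min\{L,\Lambda/E\},\qquad\tau=\min\Big\{\frac{\xi\ell}{8\rho},\frac{\delta_0}{4\rho}\Big\},\qquad\omega=\frac{\tau}{L\ell},$$

where $\ell=L$ if $E=0$.

*Step 1. Optimization step.* Let $x^{k+1}$ minimize

$$\nabla f(x^k)^T(x-x^k)+\rho\|v^k+J(x^k)(x-x^k)\|+\tfrac\mu2\|x-x^k\|^2\tag{2.8}$$

over $x\in\Omega$. Put $s^k=x^{k+1}-x^k$ and $u^k=v^k+J(x^k)s^k$. If $\mu\|s^k\|\le\xi$, go to Step 3.

*Step 2. Estimate of the constraints.* Add up the lengths of the steps taken since the last refresh (or since the start), including $s^k$. If the sum is less than $\ell$, set $v^{k+1}=v^k+Q_\omega(x^k,x^{k+1})$. Otherwise *refresh* the estimate:

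$$v^{k+1}=\begin{cases}h(x^0)+Q_\omega(x^0,x^{k+1})&\text{if }\ell=L,\\ h(x^{k+1})&\text{if }\ell<L.\end{cases}$$

Increase $k$ by one and go to Step 1.

*Step 3. End of the optimization phase.* Put $\bar x=x^{k+1}$. If $\|u^k\|\ge\delta_0/2$, return $y=\bar x$ and declare failure. Otherwise, if $\delta_0=\epsilon_{feas}$, return $y=\bar x$.

*Step 4. Restoration phase.* Put $y=\bar x$, $\delta=\delta_0$, $\eta_0=1$, and

$$\eta_j=\eta_{j-1}^2/\max\{1,2^{2-j}B_K\},\qquad j=1,\dots,K.\tag{2.9}$$

For $j=1,\dots,K$, do the following whenever $\eta_j<\delta$.

- If $j=1$, set $v=h(x^0)+Q_{\omega_1}(x^0,y)$ with $\omega_1=\eta_1/(4\rho L^2)$. If $j\ge2$, evaluate $v=h(y)$.
- Replace $y$ by the output of Algorithm 2.2 with input $(y,v,\delta,\eta_j)$. If that algorithm declares failure, return $y$ and declare failure. Otherwise set $\delta=\eta_j$.

At the end of the loop, return $y$.

**Algorithm 2.2. Restoration procedure.**

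The input is $(z^0,v^0,\delta,\eta)$. Set $i=0$ and $\omega'=\eta/(16\rho^2L\delta)$.

*Step 1.* If $\|v^i\|\le\eta/2$, return $z^i$.

*Step 2.* Let $z^{i+1}$ minimize

$$\|v^i+J(z^i)(z-z^i)\|+\frac{\|z-z^i\|^2}{2\rho^2\|v^i\|}\tag{2.10}$$

over $z\in\Omega$. Put $s=z^{i+1}-z^i$ and $u=v^i+J(z^i)s$.

*Step 3.* If $\|u\|\ge\eta/4+\rho L\|s\|^2$, return $z^{i+1}$ and declare failure. Otherwise set $v^{i+1}=v^i+Q_{\omega'}(z^i,z^{i+1})$, increase $i$ by one, and go to Step 1.

**Remarks.** The iterates may travel a distance of order $\epsilon_{opt}^{-1}$. To guarantee accuracy $\epsilon_{opt}$ by integrating along the whole path, (2.6) would require about $\epsilon_{opt}^{-3}$ Jacobians. A refresh replaces the path by a chord of bounded length. It may increase the merit function, but we will see that the decrease obtained since the previous refresh is larger.

The first lemma shows that failure can be certified from an estimate of $h$.

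**Lemma 2.1.** *Let $y\in\Omega$ and $u\ne0$ satisfy*

$$\operatorname{dist}(-\nabla h(y)u,N_\Omega(y))\le\tfrac\kappa2\|u\|\quad\text{and}\quad\|h(y)-u\|\le\|u\|/\rho.$$

*Then $h(y)\neq0$ and (2.5) holds.*

*Proof.* We have $\|h(y)\|\ge\frac34\|u\|$. Since $L/\rho=\kappa/4$,

$$\operatorname{dist}(-\nabla h(y)h(y),N_\Omega(y))\le\tfrac34\kappa\|u\|\le\kappa\|h(y)\|.$$

Now (2.5) follows, because $P_\Omega$ is nonexpansive and $P_\Omega(y+\nu)=y$ for all $\nu\in N_\Omega(y)$. ∎

**Lemma 2.2.** *Suppose that $z^0\in\Omega$, $0<\eta<\delta\le\mu^{-3}$, $\|h(z^0)\|\le\delta$, and $\|v^0-h(z^0)\|\le\eta/(8\rho)$. Then Algorithm 2.2 stops after $O(1+\delta^2/\eta)$ evaluations of $\nabla h$. Its output $y$ satisfies $\|y-z^0\|\le4\rho\delta$. If failure is declared, (2.5) holds. Otherwise $\|h(y)\|\le\eta$.*

*Proof.* The function (2.10) is strongly convex. Comparing its values at $z^i$ and $z^{i+1}$ gives $\|u\|+\|s\|^2/(\rho^2\|v^i\|)\le\|v^i\|$, so $\|s\|\le\rho\|v^i\|$. If failure is not declared, (2.7) yields

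$$\|v^{i+1}\|\le\eta/4+(\rho+\tfrac12)L\|s\|^2\le\eta/4+2\rho^3L\|v^i\|^2.$$

If another step is taken, then $\|v^{i+1}\|>\eta/2$, and hence

$$\|v^{i+1}\|\le4\rho^3L\|v^i\|^2\le\tfrac14\mu^3\|v^i\|^2.$$

Since $\|v^0\|\le2\delta$, every index $i\ge1$ at which a step is taken satisfies

$$\eta/2<\|v^i\|\le2^{1-i}\mu^3\delta^2\le2^{1-i}\delta.$$

So there are $O(1+\delta^2/\eta)$ steps, of total length at most $4\rho\delta$. The quadratures use at most one Jacobian per step, plus $4\rho\delta/\omega'=O(\delta^2/\eta)$ in all. By (2.6),

$$\|v^i-h(z^i)\|\le\frac\eta{8\rho}+2L\omega'\rho\delta=\frac\eta{4\rho}.$$

Thus a point returned at Step 1 satisfies $\|h(y)\|\le\eta$.

If failure is declared at $y=z^{i+1}$, then $\|h(y)-u\|\le\eta/(4\rho)+\frac L2\|s\|^2\le\|u\|/\rho$. The optimality condition of (2.10) and $\|s\|\le\rho\|v^i\|\le2\rho\delta$ give

$$\operatorname{dist}\Big(-\nabla h(y)\frac u{\|u\|},N_\Omega(y)\Big)\le\frac{\|s\|}{\rho^2\|v^i\|}+L\|s\|\le\frac2\rho\le\frac\kappa2.$$

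Lemma 2.1 completes the proof. ∎

## 3. Complexity and convergence

We first bound the work of the optimization phase.

**Lemma 3.1.** *The estimates in Steps 0–2 of Algorithm 2.1 satisfy $\|v^k-h(x^k)\|\le\tau$. Step 3 is reached after $O(\epsilon_{opt}^{-2})$ iterations and at most $1+E$ evaluations of $h$. Up to that moment, the number of evaluations of $\nabla h$ is $O(\epsilon_{opt}^{-2})$ if $\alpha=1$, and $O(\epsilon_{opt}^{-2}+R_E)$ if $\alpha=2$.*

*Proof.* By (2.6), the error just after a refresh is at most $\tau/2$. The updates made before the next refresh cover a length less than $\ell$, so they add at most $L\omega\ell/2=\tau/2$. This proves the first claim.

Put $\Phi_k=f(x^k)+\rho\|v^k\|$. Strong convexity of (2.8) gives

$$\nabla f(x^k)^Ts^k+\rho\|u^k\|+\mu\|s^k\|^2\le\rho\|v^k\|.$$

Consider an iteration that reaches Step 2. Let $r_k=1$ if it refreshes the estimate, and $r_k=0$ otherwise. Then

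$$\|v^{k+1}-u^k\|\le\tfrac L2\|s^k\|^2+2\tau r_k.$$

This follows from (2.7) when $r_k=0$, and from the first claim and Taylor's formula when $r_k=1$. Since $(1+\rho)L/2\le\mu/2$ and $\mu\|s^k\|>\xi$,

$$\Phi_{k+1}\le\Phi_k-\tfrac\mu2\|s^k\|^2+2\rho\tau r_k\le\Phi_k-\tfrac\xi2\|s^k\|+2\rho\tau r_k.\tag{3.1}$$

Let $\Lambda_k$ be the total length of the first $k$ such steps. They include at most $\Lambda_k/\ell$ refreshes, and $2\rho\tau/\ell\le\xi/4$. Summing (3.1), we obtain

$$\tfrac\xi4\Lambda_k\le\Phi_0-\Phi_k\le(2+\rho)L.$$

Hence $\Lambda_k\le\Lambda$. Each of these steps is longer than $\xi/\mu$, so there are at most $\mu\Lambda/\xi=O(\epsilon_{opt}^{-2})$ of them. Step 2 evaluates $h$ only if $\ell<L$, and then at most $\Lambda/\ell=E$ times.

A refresh by quadrature occurs only if $\ell=L$, and it costs at most $1+\ell/\omega$ Jacobians. Therefore, apart from two Jacobians per iteration, the phase uses at most

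$$\frac{2\Lambda}\omega=2\Lambda L\max\Big\{\frac{8\rho}\xi,\frac{4\rho\ell}{\delta_0}\Big\}=O\Big(\epsilon_{opt}^{-2}+\frac\ell{\epsilon_{opt}\delta_0}\Big)$$

Jacobians. The stated bounds follow from $\ell=O(1/(1+E\epsilon_{opt}))$ and the definition of $\delta_0$. ∎

The next theorem is our counterpart of [5, Theorem 3.9].

**Theorem 3.2.** *Assume (2.2). The point $y$ returned by Algorithm 2.1 satisfies (2.4) with $\|\lambda\|\le\rho$, and it satisfies (2.3) if $\alpha=2$. If failure is declared, (2.5) holds; otherwise $\|h(y)\|\le\epsilon_{feas}$. In particular, $y$ is KKT-acceptable, and it is AGP-acceptable if $\alpha=2$. The numbers of evaluations are bounded as follows.*

| Test | $f$ | $\nabla f$ | $h$ | $\nabla h$ |
|---|---|---|---|---|
| KKT ($\alpha=1$) | $0$ | $O(\epsilon_{opt}^{-2})$ | $K+E$ | $O(\epsilon_{opt}^{-2}+B_K+K)$ |
| AGP ($\alpha=2$) | $0$ | $O(\epsilon_{opt}^{-2})$ | $K+E$ | $O(\epsilon_{opt}^{-2}+R_E+B_K+K)$ |

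*Proof.* Let $k$ be the last iteration of the optimization phase. The optimality condition of (2.8) provides $\nu\in N_\Omega(\bar x)$ and $\lambda$ with $\|\lambda\|\le\rho$ such that

$$\nabla f(x^k)+\nabla h(x^k)\lambda+\mu s^k+\nu=0.$$

Moreover, $\lambda=\rho u^k/\|u^k\|$ if $u^k\ne0$. The map $\nabla f+\nabla h\,\lambda$ is $\mu$-Lipschitz on $\Omega$, so

$$\|\nabla f(\bar x)+\nabla h(\bar x)\lambda+\nu\|\le2\xi,\qquad\|\nu\|\le L+\rho L+2\xi\le\mu.\tag{3.2}$$

By Lemma 3.1 and $\xi^2\le\delta_0$,

$$\|h(\bar x)-u^k\|\le\tau+\frac{L\xi^2}{2\mu^2}\le\frac{\delta_0}{2\rho}.$$

If $\|u^k\|\ge\delta_0/2$, then (3.2) gives $\operatorname{dist}(-\nabla h(\bar x)u^k,N_\Omega(\bar x))\le2L\|u^k\|/\rho=\kappa\|u^k\|/2$, and Lemma 2.1 proves (2.5). Otherwise $\|h(\bar x)\|\le\delta_0$.

Suppose that Step 4 is executed, so that $\delta_0=\mu^{-3}\epsilon_{opt}^\alpha$. By (2.6), the estimate used for $j=1$ has error at most $\eta_1/(8\rho)$. By induction, Lemma 2.2 applies to every call of Algorithm 2.2. Since $\sum_{j=1}^K(2-j)2^{K-j}=K$, definition (2.9) gives

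$$\eta_K\le\prod_{j=1}^K\big(2^{2-j}B_K\big)^{-2^{K-j}}=2^{-K}\epsilon_{feas}.$$

This proves the assertions on failure and feasibility.

At the call with index $j$ we have $\delta\le\eta_{j-1}$, so the call costs $O(1+2^{2-j}B_K)$ Jacobians. The estimate for $j=1$ costs $O(1/\eta_1)=O(B_K)$ Jacobians. Thus Step 4 uses $O(B_K+K)$ evaluations of $\nabla h$ and at most $K-1$ evaluations of $h$. Together with Lemma 3.1, this gives the table.

It remains to verify the optimality tests. The first call of Algorithm 2.2 uses $\delta=\delta_0$ and the second a smaller value. By (2.9), each later value is at most half the preceding one. Hence, in all cases,

$$\|y-\bar x\|\le12\rho\mu^{-3}\epsilon_{opt}^\alpha\le4\mu^{-2}\epsilon_{opt}^\alpha.\tag{3.3}$$

By (3.2) and (3.3), the vector $e=\nabla f(y)+\nabla h(y)\lambda+\nu$ satisfies

$$\|e\|\le5\epsilon_{opt}/\mu.\tag{3.4}$$

Since $\bar x=P_\Omega(\bar x+\nu)$, the residual in (2.4) is at most $\|e\|+2\|y-\bar x\|\le\epsilon_{opt}$.

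Finally, let $\alpha=2$ and $p=P_{D(y)}(y-\nabla f(y))$. We have $y\in D(y)$, $J(y)(p-y)=0$, and $\nu^T(p-\bar x)\le0$. Therefore

$$\|p-y\|^2\le\nabla f(y)^T(y-p)=(e-\nu)^T(y-p)\le\|e\|\,\|p-y\|+\|\nu\|\,\|y-\bar x\|.$$

It follows that

$$\|p-y\|\le\|e\|+\sqrt{\|\nu\|\,\|y-\bar x\|}\le(5/\mu+2/\sqrt\mu)\,\epsilon_{opt}\le\epsilon_{opt}.\qquad∎$$

**Corollary 3.3.** *Under (2.2), the following points can be found without evaluating $f$.*

(a) *If $\epsilon_{feas}\ge\epsilon_{opt}$, an AGP-acceptable point, with one evaluation of $h$ and $O(\epsilon_{opt}^{-2})$ evaluations of derivatives.*

(b) *For all tolerances, an AGP-acceptable point, with $O(\min\{\epsilon_{feas}^{-1},\epsilon_{opt}^{-2}\}+K_*)$ evaluations of $h$ and $O(\epsilon_{opt}^{-2}+K_*)$ evaluations of derivatives.*

(c) *For all tolerances, a KKT-acceptable point, with one evaluation of $h$ and $O(\epsilon_{feas}^{-1}+\epsilon_{opt}^{-2})$ evaluations of derivatives.*

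*Proof.* For (a) and (c), take $K=1$ and $E=0$. For (b), take $K=K_*$ and $E=\lceil\min\{\epsilon_{feas}^{-1},\epsilon_{opt}^{-2}\}\rceil$. ∎

If no valid $L$ is known, one may try $L=2,4,8,\dots$. Each run is interrupted before it exceeds the bounds of Theorem 3.2 for the current guess, and its output is checked with one evaluation each of $\nabla f$, $h$, and $\nabla h$. The process ends no later than the first valid guess. All the orders are preserved, and $h$ is evaluated at most $(K+E+1)\lceil\log_2(2L)\rceil$ times.

On regular problems, the cheaper choice $\alpha=1$ also controls the AGP residual.

**Theorem 3.4.** *Assume (2.2), and write $\Omega=\{x:a_i^Tx\le b_i\text{ for all }i\}$ with finitely many unit vectors $a_i$. Suppose that, at every feasible point, the columns of $\nabla h$ and the active $a_i$ are linearly independent. Then there is $\sigma\in(0,1]$, depending on the problem, with the following property. If $\epsilon_{feas}\le\sigma$, $\epsilon_{opt}\le\sigma^2$, and Algorithm 2.1 with $\alpha=1$ returns $y$ with $\|h(y)\|\le\epsilon_{feas}$, then*

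$$\|P_{D(y)}(y-\nabla f(y))-y\|\le\epsilon_{opt}/\sigma.$$

*Proof.* Let $I(y)=\{i:b_i-a_i^Ty\le\sigma\}$. For small $\sigma$, the matrix $[\nabla h(y),(a_i)_{i\in I(y)}]$ has full column rank and smallest singular value at least $\sigma$ whenever $y\in\Omega$ and $\|h(y)\|\le\sigma$. Otherwise, compactness would produce a feasible point at which the hypothesis fails.

Hence there is $d$ with $J(y)d=J(y)(y-\bar x)$, $a_i^Td=0$ for $i\in I(y)$, and $\|d\|\le L\|y-\bar x\|/\sigma$. Put $z=\bar x+d$. By (3.3), both $\|\bar x-y\|$ and $\|z-y\|$ are at most $\epsilon_{opt}/(4\sigma)\le\sigma$. So $z\in D(y)$, and every inequality active at $\bar x$ is active at $z$. In particular, $\nu\in N_\Omega(z)$.

For $p=P_{D(y)}(y-\nabla f(y))$ we obtain

$$(y-p)^T(z-p)\le\nabla f(y)^T(z-p)=(e-\nu)^T(z-p)\le\|e\|\,\|z-p\|.$$

Thus $\|z-p\|\le\|e\|+\|z-y\|$. By (3.4), $\|p-y\|\le\|e\|+2\|z-y\|\le\epsilon_{opt}/\sigma$. ∎

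A single value of $h$ also suffices for an infinite sequence that, as in [5], does not depend on the tolerances.

**Theorem 3.5.** *Assume (2.2). For $k\ge2$, let $y^k$ be the output of Algorithm 2.1 with $\alpha=K=1$, $E=0$, feasibility tolerance $4^{-k}$, and optimality tolerance $2^{-k}$. All runs start at $x^0$ and share the value $h(x^0)$.*

*For any $\epsilon_{feas}$ and $\epsilon_{opt}$, every $y^k$ with $4^k\ge\epsilon_{feas}^{-1}+\epsilon_{opt}^{-2}$ is KKT-acceptable. The first of these points is obtained after $O(\epsilon_{feas}^{-1}+\epsilon_{opt}^{-2})$ evaluations of derivatives. If failure is never declared, every limit point of $\{y^k\}$ is a KKT point of (2.1).*

*Proof.* By Theorem 3.2, run $k$ costs $O(4^k)$ evaluations, and these costs form a geometric series. The same theorem gives acceptability. The multipliers are bounded by $\rho$, so we may pass to the limit in (2.4) and in $\|h(y^k)\|\le4^{-k}$ along a subsequence. ∎

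## 4. Lower bounds

In this section an algorithm is deterministic. It knows $n$, $m$, $\Omega$, $L$, $\kappa$, and the tolerances. Each evaluation returns one of $f$, $\nabla f$, $h$, $\nabla h$ at a chosen point. The algorithm must return an acceptable point for every problem satisfying (2.2), in every dimension. All the examples below satisfy (2.2) with an absolute constant $L_*$. We assume throughout that $L\ge L_*$ and $\epsilon_{opt}\le1/400$.

We will use the following construction twice. Given an interval of length $d$ and at most $M$ points, divide the interval into $2M$ equal parts. Select $M$ parts whose interiors contain none of the points, and place on each a tent with slopes $\pm1$. We call the result an *$M$-comb avoiding the points*. It is nonnegative and 1-Lipschitz, and it vanishes at the given points and outside the interval. Its maximum is $d/(4M)$ and its integral is $d^2/(16M)$.

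The first lemma concerns feasibility alone.

**Lemma 4.1.** *For either test, suppose that an algorithm uses at most $N\ge1$ evaluations, of which at most $K\ge0$ are evaluations of $h$. Then*

$$\epsilon_{feas}\ge\tfrac12(128N)^{1-2^K}.\tag{4.1}$$

*Consequently $K\ge1$, $N\ge B_K/256$, and $N\ge K_*/4$.*

*Proof.* Take $n=m=1$, $\Omega=[-1,1]$, and $f=0$. Let $p_1,p_2,\dots$ be the points at which $h$ is requested, followed by the output. Put $d_1=1/2$ and $d_{j+1}=d_j^2/(64N)$.

When $p_j$ is announced, we construct a function $h_j$ that agrees with all earlier answers and has these properties:

- $h_j'$ is 1-Lipschitz and $|h_j'-1|\le1/16$;
- $h_j(x)=x-r_j$ on an interval $I_j=[r_j-d_j,r_j+d_j]\subset\Omega$;
- none of $p_1,\dots,p_j$ lies in the interior of $I_j$.

Until $p_1$ is announced, answer $h'=1$. Then take $h_1(x)=x-r_1$, with $r_1=\pm1/2$ and $r_1p_1\le0$.

Given $h_j$, answer according to $h_j$ until $p_{j+1}$ is announced. Take an $N$-comb on $[d_j/2,d_j]$ that avoids $|x-r_j|$ for every point $x$ at which $h'$ has been requested. Let $G(s)$ be its integral over $[s,\infty)$. Then $G=d_{j+1}$ on $[0,d_j/2]$ and $G=0$ on $[d_j,\infty)$.

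Both functions $h_j(x)\pm G(|x-r_j|)$ agree with all answers given so far. Their roots are $r_j\mp d_{j+1}$. Let $h_{j+1}$ be one whose root is at distance at least $d_{j+1}$ from $p_{j+1}$. The derivative changes only where it was equal to 1, and $2d_{j+1}\le d_j/2$. So the three properties are preserved.

The output is $y=p_j$ for some $j\le K+1$. For $h=h_j$,

$$|h(y)|\ge d_j\ge d_{K+1}=\tfrac12(128N)^{1-2^K}.$$

The left side of (2.5) is at least $\min\{h'(y)|h(y)|,|y-r_j|\}\ge\frac{15}{16}|h(y)|$, so (2.5) does not hold. This proves (4.1), and with it $K\ge1$ and $N\ge B_K/256$.

We may also apply (4.1) with $K=N$. This gives $1+\log_2\epsilon_{feas}^{-1}\le2^N\log_2(128N)\le2^{4N}$, whence $K_*\le4N$. ∎

The other two terms come from a chain of hidden directions. Each link of the chain has a lock, and the next direction is revealed only when the lock is open. An additional factor removes the influence of old coordinates, so that the chain fits in a set of bounded diameter.

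Fix three $C^2$ functions:

- a nondecreasing $\chi:\mathbb R\to[0,1]$, with $\chi=0$ on $(-\infty,1/2]$ and $\chi=1$ on $[1,\infty)$;
- a nonincreasing $W:[0,\infty)\to[0,1]$, with $W(S)=1-S/2$ on $[0,1]$ and $W=0$ on $[3,\infty)$;
- a function $\beta:\mathbb R\to[0,1/2]$ that vanishes on $(-\infty,-2]$, whose derivative is even, nonincreasing on $[0,\infty)$, and equal to $1/8$ on $[-1,1]$.

Let $\varepsilon=100\epsilon_{opt}$, $\ell\in[\varepsilon,1/2]$, and $T=\lfloor1/(\varepsilon\ell)\rfloor$. Define

$$b(s,q)=\beta(s/\ell)-\big(1-\chi(q/\varepsilon)\big)\frac\varepsilon\ell\,\beta(s/\varepsilon).$$

Since $\beta\ge0$ and $\beta'(s/\varepsilon)\le\beta'(s/\ell)$, the function $b$ is nondecreasing in both arguments. Its values lie in $[0,1/2]$ and its gradient vanishes at $(0,0)$. For $q\ge\varepsilon$ it equals $\beta(s/\ell)$; this is the open position of the lock.

For $z,q\in\mathbb R^T$, with the convention $z_0=\ell$, put

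$$A_k=\chi(z_{k-1}/\ell)\,b(z_k,q_k),\qquad S_k=\sum_{i=k}^T(z_i)_+^2,$$

$$F(z,q)=\varepsilon\ell\sum_{k=1}^T(1-A_k)W(S_{k+1})+\sum_{k=1}^T(-z_k)_+^2.\tag{4.2}$$

Empty sums are zero. Every term of (4.2) is nonincreasing in every variable.

Let $X\subset\mathbb R^p$ be a polytope that contains the ball of radius 8 about the origin and is contained in the ball of radius 9. For a $p\times T$ matrix $U$ with orthonormal columns $U_k$, define

$$\varphi(x,q)=F(U^Tx,q)+\tfrac12(\|x\|-5)_+^2.$$

**Lemma 4.2.** *The function $\varphi$ has the following properties.*

(a) *On $X\times\mathbb R^T$, the values of $\varphi$, the norm of $\nabla\varphi$, and the Lipschitz constant of $\nabla\varphi$ are bounded by absolute constants.*

(b) *Let $x\in X$ and $z=U^Tx$. Suppose that $z_T=0$, and that $q_k\ge\varepsilon$ whenever $z_{k-1}\ge\ell$. Then, for every $\tilde x\in X$ with $\|\tilde x-x\|\le1$, there is $d$ such that $\tilde x+d\in X$ and*

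$$\nabla_x\varphi(x,q)^Td<-\tfrac{\varepsilon}{40}\|d\|.$$

*Proof.* (a) All constants in this part are absolute. The function $F$ is $C^1$, and it is $C^2$ on each orthant in $z$. It therefore suffices to bound its derivatives on these pieces, for $\|z\|\le9$.

The first and second derivatives of $A_k$ are $O(1/\ell)$ and $O(1/(\varepsilon\ell))$, respectively. Each $A_k$ involves at most three variables, and each variable occurs in at most two of the $A_k$. The gradient and the Hessian of $W(S_{k+1})$ have norm $O(1)$. Hence, in the gradient and the Hessian of the first sum in (4.2):

- the terms containing $\nabla^2A_k$ add up to norm $O(1)$;
- the terms containing $\nabla A_k$ add up to norm $O(\varepsilon\sqrt T)$, by the Cauchy–Schwarz inequality;
- the remaining terms add up to norm $O(\varepsilon\ell T)$.

Both $\varepsilon\sqrt T$ and $\varepsilon\ell T$ are at most 1. The bounds for the values and for the other terms of $\varphi$ are immediate.

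(b) We first prove that

$$\|\nabla_zF(z,q)\|\ge\varepsilon/16.\tag{4.3}$$

By monotonicity, the terms of (4.2) cannot cancel in a derivative along a nonnegative direction. Let $k\le T$ be the largest index with $z_{k-1}\ge\ell$. Then $q_k\ge\varepsilon$, and $z_i<\ell$ for all $i\ge k$.

If $z_k<-\ell$, then $\partial F/\partial z_k\le-2\varepsilon$. If $|z_k|\le\ell$ and $S_{k+1}\le1$, then $\partial F/\partial z_k\le-\varepsilon W(S_{k+1})/8\le-\varepsilon/16$.

In the remaining case, the sequence $S_{k+1},\dots,S_{T+1}$ falls from above 1 to 0 in decrements smaller than $\ell^2$. So at least $3/(4\ell^2)-1\ge1/\ell$ of its members $S_j$ lie in $[1/4,1]$. Let $j_*$ be the last such index. Differentiate along the unit vector proportional to $((z_i)_+)_{i\ge j_*}$, extended by zeros. Each of these $S_j$ has derivative $2\sqrt{S_{j_*}}\ge1$. The corresponding term of (4.2) then has derivative at most $-\varepsilon\ell/4$, and these add up to at most $-\varepsilon/4$. This proves (4.3).

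Next let $I=\{i:z_i>0,\ \partial F/\partial z_i\ne0\}$. The variable $z_i>0$ acts through $A_i$, through $A_{i+1}$, or through some $S_j$ with $j\le i$. In each case, a nonzero contribution requires $z_i^2<3$ and $S_{i+2}<3$. Considering the smallest index in $I$, we get $\sum_{i\in I}z_i^2\le9$.

Put $x'=x-\sum_{i\in I}z_iU_i$. We have $\nabla_x\varphi=U\nabla_zF+\theta x$, where $\theta=1-5/\|x\|$ if $\|x\|>5$ and $\theta=0$ otherwise. Since $z_i\,\partial F/\partial z_i\ge0$ for $i\notin I$,

$$\nabla_x\varphi^Tx'\ge\theta\|x'\|^2.$$

Suppose that the conclusion is false. Since $\|\tilde x-x'\|\le4$, the direction $d=-x'$ is admissible, and so $\theta\|x'\|\le\varepsilon/40$. If $\|x\|>5$, then $\|x'\|^2\ge\|x\|^2-9\ge\frac{16}{25}\|x\|^2$. Thus, in all cases,

$$(\|x\|-5)_+=\theta\|x\|\le\varepsilon/32.$$

Consequently $\tilde x$ is interior to $X$, which forces $\|\nabla_x\varphi\|\le\varepsilon/40$. But then $\|\nabla_zF\|\le\varepsilon/40+\varepsilon/32<\varepsilon/16$, contrary to (4.3). ∎

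We combine this lemma with a basic property of projections. If $y$ satisfies (2.3) and $\tilde y=P_{D(y)}(y-\nabla f(y))$, then

$$\nabla f(y)^Td\ge-\epsilon_{opt}\|d\|\quad\text{whenever }\tilde y+d\in D(y).\tag{4.4}$$

With all the locks open, we recover the deterministic bound of [6] within our class of problems.

**Lemma 4.3.** *For either test, every algorithm needs at least $\lfloor(100\epsilon_{opt})^{-2}\rfloor$ evaluations on some problem.*

*Proof.* Take $\ell=\varepsilon$, $p=2T+1$, $\Omega=X$, $h=0$, and $f(x)=\varphi(x,(\varepsilon,\dots,\varepsilon))$. The two tests coincide.

At the $k$th evaluation, choose $U_k$ orthogonal to the earlier columns and to the first $k$ evaluation points. At the $k$th point we will have $z_i=0$ for $i\ge k$, and hence $\partial F/\partial z_i=0$ for $i>k$. So the answer depends only on $U_1,\dots,U_k$.

If the algorithm stops after fewer than $T$ evaluations, choose the remaining columns orthogonal to the evaluation points and to the output. The output then has $z_T=0$. Since $\varepsilon/40>\epsilon_{opt}$, Lemma 4.2(b) contradicts (4.4). ∎

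We now hide the keys of the locks in the values of $h$.

**Lemma 4.4.** *There is an absolute constant $c>0$ such that every algorithm for the AGP test with at most $K$ evaluations of $h$ needs at least $cR_K$ evaluations on some problem.*

*Proof.* Put $\delta=\max\{\epsilon_{feas},\epsilon_{opt}^2\}$ and $\ell=1/(4(1+K\varepsilon))$. Then $R_K$ is within absolute factors of $\ell/(\epsilon_{opt}\delta)$. If $\delta>10^{-6}\epsilon_{opt}\ell$, the result follows from Lemma 4.3. So assume that $\delta\le10^{-6}\epsilon_{opt}\ell$. Then $\ell\ge10^6\epsilon_{opt}\ge\varepsilon$, and $T=\lfloor1/(\varepsilon\ell)\rfloor\ge4K$. Define

$$M=\Big\lfloor\frac{\ell^2}{64\cdot10^4\,\delta}\Big\rfloor\ge1,\qquad\gamma=\frac{\ell^2}{64M},\qquad\sigma=\frac\gamma{4\varepsilon}.$$

We have $10^4\delta\le\gamma\le2\cdot10^4\delta$, and therefore

$$\epsilon_{feas}\le\gamma/4,\qquad8\gamma/\ell\le\epsilon_{opt}/2,\qquad25\epsilon_{opt}\le\sigma\le10^{-4}.\tag{4.5}$$

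*The problems.* Let $p=TM+T+1$. Let $V$ be a second $p\times T$ matrix with orthonormal columns $V_k$. For each $k$, let $G_k(s)$ be the integral over $(-\infty,s]$ of an $M$-comb on $[0,\ell/2]$. Thus $G_k=0$ on $(-\infty,0]$, $G_k=\gamma$ on $[\ell/2,\infty)$, and $0\le G_k'\le8\gamma/\ell$. With $z=U^Tx$ and $z_0=\ell$, put

$$g(x)=\sum_{k=1}^TG_k(z_{k-1})V_k.$$

By orthonormality, $\|g\|\le\gamma\sqrt T\le4\sigma$. Likewise, the Jacobian $g'$ is 1-Lipschitz and $\|g'\|\le8\gamma/\ell$.

For $w\in\mathbb R^p$ let $|w|_X=\min\{t\ge0:9w\in tX\}$, so that $\|w\|\le|w|_X\le\frac98\|w\|$. In the variables $y=(x,u,w,t)$, consider

$$\Omega=X\times X\times\{(w,t):|w|_X\le t\le1\},$$

$$f(y)=\varphi(x,V^Tu)+t,\qquad h(y)=w-\sigma u+g(x).$$

The set $\Omega$ is a polytope. By Lemma 4.2(a) and (4.5), condition (2.2) holds with an absolute constant, and $\|\nabla h\|\le1.1$.

*No point with $h(y)\ne0$ satisfies (2.5).* Put $t'=\max\{t,|w-h(y)|_X\}$ and $d=(0,0,-h(y),t'-t)$. Since $\|w-h(y)\|\le13\sigma$, we have $y+d\in\Omega$. Also, $\|d\|\le1.6\|h(y)\|$ and $J(y)d=-h(y)$. Let $r$ be the left side of (2.5). The variational inequality of the projection, tested at $y+d$, gives

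$$\|h(y)\|^2=-(\nabla h(y)h(y))^Td\le r\big(\|\nabla h(y)h(y)\|+\|d\|\big)\le2.7\,r\,\|h(y)\|.$$

Hence $r>\|h(y)\|/3\ge\kappa\|h(y)\|$.

*No point with $z_T=0$ is AGP-acceptable.* Suppose that such a point $y$ satisfies $\|h(y)\|\le\epsilon_{feas}$ and (2.3). Let $\tilde y=(\tilde x,\tilde u,\tilde w,\tilde t)$ be the projection in (2.3). Put $q=V^Tu$ and $u^*=\tilde u-\tilde w/\sigma$. From $J(y)(\tilde y-y)=0$ we get

$$\sigma u^*=g(x)-h(y)+g'(x)(\tilde x-x).$$

By (4.5), $\|u^*-g(x)/\sigma\|\le\varepsilon+32\varepsilon\epsilon_{opt}/\ell\le2\varepsilon$. So $\|u^*\|\le5$, and

$$V_k^Tu^*\ge2\varepsilon\quad\text{whenever }z_{k-1}\ge\ell/2.\tag{4.6}$$

The direction $d=(0,u^*-\tilde u,-\tilde w,-\tilde t)$ satisfies $\tilde y+d\in D(y)$. If $\partial F/\partial q_k\ne0$ at $(z,q)$, then this derivative is negative, $z_{k-1}>\ell/2$, and $q_k<\varepsilon$. In that case $V_k^T\tilde u<\varepsilon+\epsilon_{opt}$, so $V_k^T(u^*-\tilde u)>0$ by (4.6). It follows that $\nabla f(y)^Td\le-\tilde t$.

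On the other hand, $\|d\|\le(1/\sigma+2)\tilde t$ and $\epsilon_{opt}(1/\sigma+2)<1$. Thus (4.4) forces $\tilde t=0$, and hence $\tilde w=0$ and $\tilde u=u^*$. By (4.6), $q_k\ge2\varepsilon-\epsilon_{opt}\ge\varepsilon$ whenever $z_{k-1}\ge\ell$.

Lemma 4.2(b) now provides $d_x$ with $\tilde x+d_x\in X$ and $\nabla_x\varphi^Td_x<-2.5\epsilon_{opt}\|d_x\|$. Put

$$d=\big(d_x,\ 0,\ -g'(x)d_x,\ |-g'(x)d_x|_X\big).$$

By (4.5) and $\|d_x\|\le18$, we have $\tilde y+d\in D(y)$, $\|d\|\le1.1\|d_x\|$, and $\nabla f(y)^Td<-1.9\epsilon_{opt}\|d_x\|$. This contradicts (4.4).

*The adversary.* Divide the evaluations into consecutive stages $1,\dots,T$. A stage ends with its $M$th evaluation or with its first evaluation of $h$, whichever comes first. When the last point of stage $k$ is announced, and before answering, make three choices:

- choose $U_k$ orthogonal to the earlier columns of $U$ and to the $x$-components of all points so far;
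- choose $V_k$ orthogonal to the earlier columns of $V$ and to the $u$-components of all points so far;
- choose the comb of $G_k$ to avoid the values of $z_{k-1}$ at the points of stage $k$.

The dimension $p$ is large enough for these choices.

At a point of stage $k$ we will have $z_i=q_i=0$ for all $i\ge k$. The partial derivatives of $F$ in these variables vanish there, because $\nabla b(0,0)=0$ and $\chi'(0)=0$. For $i>k$, both $G_i$ and $G_i'$ vanish at $z_{i-1}=0$. Finally, $G_k'(z_{k-1})=0$ by the choice of the comb.

Therefore the answers for $f$, $\nabla f$, and $\nabla h$ in stage $k$ depend only on choices made in earlier stages. An answer for $h$ also involves $V_k$ and $G_k$, and it is given after they are fixed. So all answers are consistent with one problem of the family.

Suppose that the algorithm stops before completing stage $T$. Make the remaining choices by the same rules, with the remaining columns of $U$ also orthogonal to the $x$-component of the output. The output then has $z_T=0$, so it is not acceptable.

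Hence all $T$ stages are completed. At most $K$ of them contain an evaluation of $h$. The number of evaluations is thus at least $(T-K)M\ge\frac34TM$, which is bounded below by an absolute multiple of $\ell/(\epsilon_{opt}\delta)$. ∎

Let $\mathcal N_K^{KKT}$ and $\mathcal N_K^{AGP}$ be the smallest worst-case total numbers of evaluations for the two tests, among deterministic algorithms that evaluate $h$ at most $K$ times.

**Theorem 4.5.** *Let $L\ge L_*$, $\kappa\le1/3$, $\epsilon_{feas}\le1/4$, and $\epsilon_{opt}\le1/400$. Uniformly in $K\ge1$,*

$$\mathcal N_K^{KKT}=\Theta\big(\epsilon_{opt}^{-2}+B_K+K_*\big).$$

*If, in addition, $\min\{K,K_*\}\le1/\epsilon_{opt}$, then*

$$\mathcal N_K^{AGP}=\Theta\big(\epsilon_{opt}^{-2}+R_K+B_K+K_*\big).$$

*The lower bound for $\mathcal N_K^{AGP}$ holds without the additional condition.*

*Proof.* The lower bounds follow from Lemmas 4.1, 4.3, and 4.4.

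For the upper bounds, apply Theorem 3.2 with $K'=\min\{K,K_*\}$ in place of $K$, and with $E=K-K'$. Then $h$ is evaluated at most $K$ times, and $B_{K'}+K'\le2B_K+K_*$. If $K'\le1/\epsilon_{opt}$, then $1+K\epsilon_{opt}\le2(1+E\epsilon_{opt})$, so $R_E\le2R_K$. ∎

**Corollary 4.6.** *In the setting of Theorem 4.5, let $\epsilon_{feas}=\epsilon_{opt}^s$ with $s>0$ fixed, and let $\epsilon_{opt}\to0$. The least number of evaluations of $h$ that is compatible with $O(\epsilon_{opt}^{-2})$ evaluations in total is*

- *exactly $\lceil\log_2(1+s/2)\rceil$ for the KKT test;*
- *exactly one for the AGP test, if $s\le1$;*
- *of order $\epsilon_{opt}^{-\min\{s,2\}}$ for the AGP test, if $s>1$.*

*Proof.* At least one evaluation is needed, by Lemma 4.1. For fixed $K$, we have $B_K=O(\epsilon_{opt}^{-2})$ exactly when $s\le2(2^K-1)$. If $s\le1$, then $R_1\le\epsilon_{opt}^{-2}$. If $s>1$, then $R_K=O(\epsilon_{opt}^{-2})$ exactly when $K$ is at least of order $\epsilon_{opt}^{-\min\{s,2\}}$. Now apply Theorem 4.5. ∎

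## 5. Future research

For deterministic methods, the number of constraint values needed to keep the optimal derivative complexity depends strongly on the stopping test. When $\epsilon_{feas}=\epsilon_{opt}^2$, one value suffices for the KKT test, whereas the AGP test requires a number of order $\epsilon_{opt}^{-2}$ in the worst case.

Three questions remain open. First, our lower bounds do not cover randomized algorithms, and random quadrature may lead to different exponents. Second, Theorem 4.5 does not settle the AGP case when both $K$ and $K_*$ exceed $1/\epsilon_{opt}$. Third, we have not optimized the dependence on $L$ and $\kappa$, or allowed inexact solutions of the subproblems. Both would be needed before the estimates used here could be built into practical IR codes.
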